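\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\K}{{\sf K}}
\newcommand{\R}{{\sf R}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\FF}{{\mathbb F}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\title{Straight-line programs of low degree differentiated and transposed
in linear memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reverse differentiation preserves the time $T$ of a straight-line program up
to a constant, but not its memory $S$. With memory $O(S)$, optimal
checkpointing loses a power of $T/S$ in time. We show that this loss can be
avoided for division-free programs of low degree. For bounded degree, over a
field with enough elements, the exact gradient is accumulated into the output
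with memory $O(S)$ in time $O(T\log^2T)$. The degree is measured in the
registers only, so this covers all bilinear algorithms and all linear
recurrences, including those with singular steps. For degree $T^{o(1)}$ the
time is $T^{1+o(1)}$. The same bounds hold for the transposition principle.
The algorithm folds the whole stack of checkpoints into two state vectors, and
removes the resulting errors by interpolation. We also show that the time
$O(T)$ requested in Kaltofen's transposition problem cannot always be reached
when the matrix is given by read-only parameters. Over an infinite field, there
are programs of degree $O(\log T)$ for which the transposed product in memory
$O(S)$ requires time $\Omega(T\log T/\log\log T)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

By the theorem of \citet{BaSt83}, all the partial derivatives of a polynomial
cost no more than a constant number of evaluations. \citet{Vil08} has worked
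out what this transformation does to the division-free determinant algorithm of
\citet{Kal92}, and has obtained an explicit algorithm for the adjoint matrix.
The operation count for that problem now matches matrix multiplication
\citep{Vil26}. We are interested in another resource. The construction of
\citet[Sec.\,3]{Vil08} begins by keeping every intermediate value of the
determinant program, because the reversed program asks for these values in the
opposite order. A program with time $T$ and memory $S$ is thus turned into one
whose memory is of order $T$.

The same difficulty arises for the transposition principle.
\citet[Sec.\,6]{Kal00} asks whether an algorithm for a product $Ay$, with time
$T$ and auxiliary space $S$, can be turned into an algorithm for $A^{\sf T}z$
with time $O(T)$ and space $O(S)$. For linear programs whose multipliers are
available as constants or stored data, this is achieved by \citet{BLS03}. When
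the multipliers are themselves computed and overwritten along the way, as in a
bilinear algorithm, they have to be produced again backwards.

The standard remedy is checkpointing \citep{Gri92}. The program is cut into
$L\approx T/S$ steps, a few states are saved, and the others are recomputed.
With $c$ saved states and $r$ repetitions of each step, one can reverse
$\binom{c+r}{c}$ steps, and no schedule does better \citep{GPR96,GrWa00}. One
may therefore lose a factor $\log L$ in both time and memory. With a fixed
number $c$ of states, however, the time is of order $T\,L^{1/c}$.

In this paper we go below the checkpointing bound for division-free programs of
low degree. The relevant degree $\delta$, defined in Section~\ref{sec:back},
treats the inputs as constants. Bilinear algorithms have $\delta=2$. Krylov
iterations, iterated matrix-vector products and algebraic branching programs
have $\delta=1$, whatever their length. The algorithm of
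Section~\ref{sec:sweep} makes no attempt to recover the states of the program.
It writes each new checkpoint on top of an older one, which is scaled by a
parameter $\eps$. The computed gradient is then wrong, but it is a polynomial
of small degree in $\eps$ whose constant term is right. In
Section~\ref{sec:field} we deduce that, over a field with at least
$\delta\lceil\log_2(2T/S)\rceil+2$ elements, gradients and transposed products
can be computed with memory $O(S)$ in time
\[
O(T\log^2T)\quad\text{if }\delta=O(1),\qquad\qquad
T^{1+o(1)}\quad\text{if }\delta=T^{o(1)}.
\]
No step is assumed to be invertible. For bounded degree, the Appendix extends
the result to every commutative ring, at the price of a factor $\log\log T$ in
memory and its square in time.

Two lower bounds complete the picture. Our algorithm obtains each derivative as
a sum of several contributions to an output cell. We prove in
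Section~\ref{sec:once} that this is essential for division-free programs,
already for the adjoint of a diagonal matrix. In Section~\ref{sec:lower} we
answer Kaltofen's question negatively, for straight-line programs over an
infinite field and matrices given by read-only parameters. We construct
programs of degree $O(\log T)$ whose transposes, with memory $O(S)$, need a
time factor $\Omega(\log T/\log\log T)$. This holds even if divisions are
allowed and the outputs are used as workspace. For the same programs our
algorithm gives a factor $O(\log^3T)$.

Several ideas that we use come from elsewhere. Erasing a value by recomputing
it is classical in reversible computation \citep{Ben89}. Invertible two-term
updates allow \citet{MDA15} and \citet{GRUG17} to differentiate specially
structured iterations with little storage. Computing in occupied registers goes
back to \citet{BeCl92}, and \citet{CoMe24} cancel the unwanted contents by
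interpolation at every level of a recursion. Our Theorem~\ref{thm:general}
follows their pattern. The removal of a parameter $\eps$ by interpolation is due
to \citet{Bin80}. What is new here, to our knowledge, is to perturb the
checkpoint stack rather than the program. In Theorem~\ref{thm:graded} a single
interpolation then serves all levels, and its degree depends on the height of
the stack instead of the running time. Section~\ref{sec:lower} uses the analysis
of oblivious read sequences in the manner of \citet{AlMa88}, and a dimension
count of partial derivatives \citep{NiWi97}. The count is guided by the
impossibility argument of \citet{BIW10} for multiplicative secret sharing.

\bigskip
\noindent{\bf Cost model.}
A program over a field $\K$ has read-only inputs, and registers that initially
contain zero. An instruction assigns to a register the sum, difference, product
or quotient of two operands, which are registers, inputs or constants. A result
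is either left in a register or built in an \emph{accumulator}. The latter is a
write-only output cell, modified only by adding the content of a register to it.
The \emph{time} $T$ is the number of instructions, and the \emph{memory} $S\le T$
is the number of registers. If there are $O(S)$ inputs and outputs, our upper
bounds remain valid when these cells are counted as memory.

\section{Degrees and the backward recursion}\label{sec:back}

Consider a division-free program, and give weight $0$ to its inputs and
constants. We say that it has \emph{degree} at most $\delta$ if every value held
by a register can be given a weight in $\{1,\ldots,\delta\}$ under the following
rules. The weight of a sum or difference is at least the weight of each operand.
The weight of a product is at least the sum of the weights of the operands. The
program is \emph{graded} if, moreover, each register keeps the same weight at
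all times.

A program of degree $\delta$ can be made graded with $\delta S$ registers and no
loss of time, by using one copy of each register for each weight. If every
product has an input or a constant as an operand, then the program is graded of
degree $1$. A bilinear algorithm has degree $2$. More generally, once useless
instructions and operations between constants have been removed, $\delta$ is at
most the usual formal degree.

Cutting the program into consecutive pieces gives a recurrence
\begin{equation}\label{eq:rec}
x_t=\Phi_t(x_{t-1};a),\qquad 1\le t\le L,
\end{equation}
where $a$ is the vector of inputs and $x_0$ is constant. The result $F$ is a
coordinate of $x_L$. The coordinates of $x_t$ have weights
$w_{t,i}\in\{1,\ldots,\delta\}$ such that
\begin{equation}\label{eq:weights}
\Phi_{t,i}\text{ has weighted degree at most }w_{t,i}\text{ in the state, for the
weights }(w_{t-1,j})_j .
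\end{equation}
For a graded program, $w_{t,i}=w_i$ does not depend on $t$. We write
$\Phi_{t,t'}=\Phi_{t'}\circ\cdots\circ\Phi_{t+1}$, with $\Phi_{t,t}$ the
identity. Property~(\ref{eq:weights}) is preserved by composition.

Let $\lambda_L$ be the unit row vector that selects $F$, and set $G:=0$. Given
vectors $\tilde x_0,\ldots,\tilde x_{L-1}$, the \emph{backward recursion}
performs, for $t=L,\ldots,1$,
\begin{equation}\label{eq:back}
G:=G+\lambda_t\,\frac{\partial\Phi_t}{\partial a}(\tilde x_{t-1};a),\qquad
\lambda_{t-1}:=\lambda_t\,\frac{\partial\Phi_t}{\partial x}(\tilde x_{t-1};a).
\end{equation}
If $\tilde x_t=x_t$ for all $t$, the final $G$ is the gradient $\nabla F$, by the
chain rule. If $\Phi_t$ has at most $S$ instructions, the ordinary reverse mode
executes~(\ref{eq:back}) with time and memory $O(S)$. The entries of $G$ are
accumulators, and those that are not wanted may be ignored.

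We are going to run~(\ref{eq:back}) on vectors that do not form a trajectory.
The following observation does not require them to.

\begin{lem}\label{lem:degree}
Suppose that, for all $t$ and $i$, the entry $\tilde x_{t,i}$ is a polynomial in
$\eps$ of degree at most $e\,w_{t,i}$. Then the final $G$ has degree at most
$e\delta$ in $\eps$.
\end{lem}

\begin{proof}
We have $\deg\lambda_{t,i}\le e(\delta-w_{t,i})$. This is clear for $t=L$, and
it passes from $t$ to $t-1$ because $\partial\Phi_{t,i}/\partial x_j$ is zero or
has weighted degree at most $w_{t,i}-w_{t-1,j}$. The derivatives of $\Phi_{t,i}$
with respect to the inputs have weighted degree at most $w_{t,i}$. Hence each
term added to $G$ has degree at most $e\delta$.
\end{proof}

\section{Reversal with a folded stack of checkpoints}\label{sec:sweep}

By appending identity steps we may assume that $L=b^r$ with $b\ge2$. Recursive
checkpointing splits the steps into $b$ intervals, and treats them from right to
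left. For each interval it pushes the initial state on a stack, whose height
reaches $r$.

We replace the stack by $c\ge2$ vectors $X_0,\ldots,X_{c-1}$, with indices taken
modulo $c$. Initially $X_0=x_0$ and the other vectors are zero. Let
$\eps_1,\ldots,\eps_r$ be non-zero constants.

\begin{center}
\begin{tabular}{ll}
\multicolumn{2}{l}{Algorithm {\sc Sweep}$(j,t)$\qquad
{\em /* treats the steps $t+b^{r-j},\ldots,t+1$ */}}\\[0.1cm]
{\sc step i}. & If $j=r$, apply~(\ref{eq:back}) to step $t+1$ with
$\tilde x_t=X_j$, and return\\
{\sc step ii}. & For $i=b-1,\ldots,0$ do\\
& \qquad $t':=t+i\,b^{r-j-1}$\\
& \qquad $X_{j+1}:=\eps_{j+1}X_{j+1}+\Phi_{t,t'}(X_j)$\\
& \qquad {\sc Sweep}$(j+1,t')$\\
& \qquad $X_{j+1}:=\eps_{j+1}^{-1}\bigl(X_{j+1}-\Phi_{t,t'}(X_j)\bigr)$
\end{tabular}
\end{center}

A \emph{sweep} is a call to {\sc Sweep}$(0,0)$. Since $c\ge2$, the vectors $X_j$
and $X_{j+1}$ occupy different registers. By descending induction on $j$, every
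call restores all the $X$'s: the inner call does so, and the last line then
undoes the first assignment to $X_{j+1}$.

A sweep executes~(\ref{eq:back}) once for each step, in decreasing order. Let us
determine the vector $\tilde x_t$ that it uses. Let $0=t_0\le t_1\le\cdots\le
t_r=t$ be the second arguments of the nested calls leading to $t$. Then
$\tilde x_t=X^{(r)}$, where
\begin{equation}\label{eq:fold}
X^{(j)}=\Phi_{t_{j-1},t_j}\bigl(X^{(j-1)}\bigr)+\eps_jX^{(j-c)},\qquad
1\le j\le r,
\end{equation}
with $X^{(0)}=x_0$ and $X^{(j)}=0$ for $j<0$. No inverse appears
in~(\ref{eq:fold}). The sweep therefore adds to the accumulators the value of a
polynomial $G(\eps_1,\ldots,\eps_r)$. When all the $\eps_j$'s are zero,
(\ref{eq:fold}) gives $X^{(j)}=x_{t_j}$, hence
\begin{equation}\label{eq:zero}
G(0,\ldots,0)=\nabla F.
\end{equation}
Multiplying $\lambda_L$ by a constant multiplies the contribution of the sweep
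by that constant. Successive sweeps can thus accumulate any linear combination
of values of $G$ at points with non-zero coordinates.

A call at depth $j<r$ evaluates $(b-1)b^{r-j}$ steps outside its inner calls. In
total, a sweep costs
\begin{equation}\label{eq:cost}
r(b-1)L\ \text{ forward steps},\qquad L\ \text{ backward steps},\qquad
O(L)\ \text{ vector operations}.
\end{equation}
It stores $c+2$ vectors, namely the $X$'s, $\lambda$, and one vector for
evaluating $\Phi_{t,t'}$, in addition to the workspace of a single step.

\section{The gradient and the transposed product over a field}\label{sec:field}

Let $k=\lceil\log_2(2T/S)\rceil$. We cut the program into $2^k$ steps of at most
$S$ instructions each, so that $2^kS=O(T)$. In this section we assume that $\K$
has at least $\delta k+2$ elements.

\subsection{Graded programs}

Take $b=2$, $r=k$, and $\eps_1=\cdots=\eps_k=\eps$. We claim that
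\[
\deg_\eps X^{(j)}_i\le\lfloor j/c\rfloor\,w_i,\qquad 0\le j\le k.
\]
Indeed, by induction and~(\ref{eq:weights}), the first term of~(\ref{eq:fold})
satisfies this bound. The second term is zero for $j<c$. For $j\ge c$ its $i$th
entry has degree at most $1+(\lfloor j/c\rfloor-1)w_i$, and $w_i\ge1$.

By Lemma~\ref{lem:degree}, $G(\eps,\ldots,\eps)$ has degree at most
$D=\delta\lfloor k/c\rfloor$. Lagrange interpolation expresses its
value~(\ref{eq:zero}) at zero as a fixed linear combination of its values at
$D+1$ non-zero points. By~(\ref{eq:cost}), each of the $D+1$ sweeps takes time
$O(kT)$. We have proved our main result.

\begin{thm}\label{thm:graded}
Let $F$ be computed by a graded division-free program of degree $\delta$, time
$T$ and memory $S$, over a field with at least $\delta k+2$ elements. For every
$c\ge2$, there is a division-free program that accumulates $\nabla F$ with
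memory $O(cS)$ in time $O(k(1+\delta k/c)\,T)$.

In particular, for division-free programs of bounded degree, graded or not,
memory $O(S)$ and time $O(k^2T)$ suffice.
\end{thm}

For $c>k$ we have $D=0$ and we recover logarithmic checkpointing. The new range
is $c\le k$. For bounded degree, the product of the time and memory factors is
$O(k^2)$ throughout this range.

The proof uses the steps only through their evaluation and
through~(\ref{eq:back}). It thus applies to any recurrence~(\ref{eq:rec}) that
satisfies~(\ref{eq:weights}) with fixed weights, however the steps are
implemented. For instance, a linear function of the final state of
\[
x_t=A_t(a)\,x_{t-1}+v_t(a),\qquad 1\le t\le L,
\]
is differentiated with four state vectors, $O(L\log^2L)$ forward steps and
$O(L\log L)$ backward steps. The matrices $A_t$ may be singular.

\subsection{Programs that are not graded}

When $\delta$ grows, making the program graded may cost too much memory. We then
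keep the $\eps_j$'s independent. Set $\eps_{j+1}=\cdots=\eps_r=0$
in~(\ref{eq:fold}). The vector $X^{(j)}$ has degree at most one in $\eps_j$, and
$\tilde x_t=\Phi_{t_j,t}(X^{(j)})$. Lemma~\ref{lem:degree} applies with $e=1$,
and gives
\[
\deg_{\eps_j}G(\eps_1,\ldots,\eps_j,0,\ldots,0)\le\delta.
\]
We can therefore interpolate at $\eps_r=0$, then at $\eps_{r-1}=0$, and so on,
with $\delta+1$ non-zero values for each parameter. This gives $\nabla F$ after
$(\delta+1)^r$ sweeps with $c=2$.

Let $\gamma=\sqrt{k\log_2(\delta+1)}$. If $\gamma\ge k$, we simply recompute each
state from $x_0$, in time $O(2^\gamma T)$. Otherwise we take
$r=\lceil k/\gamma\rceil$ and $b=2^{\lceil k/r\rceil}$. Then $r\le2\gamma$,
$b\le2^{\gamma+1}$, $2^k\le b^r\le2^{k+r}$ and $(\delta+1)^r\le2^{2\gamma}$.
With~(\ref{eq:cost}) we obtain the following.

\begin{thm}\label{thm:general}
Let $F$ be computed by a division-free program of degree $\delta$, time $T$ and
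memory $S$, over a field with at least $\delta+2$ elements. There is a
division-free program that accumulates $\nabla F$ with memory $O(S)$ in time
$T\cdot2^{O(\sqrt{k\log(\delta+1)})}$. The implied constants are absolute.
\end{thm}

\subsection{Transposition}

Suppose that a program with inputs $a$ and $y$ computes $A(a)\,y$. We may assume
that it uses accumulators for its results. Introduce new inputs $z_i$. Whenever
a register is added to the $i$th accumulator, multiply it by $z_i$ instead, and
add the product to a new register. With two more registers, both of weight
$\delta$, and in time $O(T)$, this computes $F=z^{\sf T}A(a)\,y$. The gradient
of $F$ with respect to $y$ is $A(a)^{\sf T}z$.

\begin{cor}\label{cor:transp}
Under the assumptions of Theorem~\ref{thm:graded} or~\ref{thm:general} on the
program and the field, a program for $A(a)\,y$ yields a program that accumulates
$A(a)^{\sf T}z$ within the time and memory bounds of that theorem. In
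particular, a bilinear algorithm is transposed with memory $O(S)$ in time
$O(k^2T)$.
\end{cor}

\section{The adjoint of a diagonal matrix}\label{sec:once}

The determinant $a_1\cdots a_n$ of a diagonal matrix has a graded program of
degree one with a single register. Its derivatives are the cofactors
$a_i^*=\prod_{j\ne i}a_j$. By Theorem~\ref{thm:graded}, over an infinite field
they can be accumulated without divisions in time $O(n\log^2n)$, with a constant
number of registers. This is no longer possible if each cofactor has to be
formed explicitly.

\begin{prop}\label{prop:once}
Let $n\ge4$. If a division-free program with $M$ registers holds each $a_i^*$ in
a register at some moment, then its time is greater than
$n\bigl((n/2)^{1/M}-2\bigr)/8$.
\end{prop}

\begin{proof}
Let the time be $\rho n$. Number the variables so that the cofactors appear at
times $\tau_1\le\cdots\le\tau_n$, and choose $i$ maximizing $\tau_i-4\rho i$.
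Then $i\le1+n/4$, and $\tau_{i+j}-\tau_i\le4\rho j$ for $0\le j\le n-i$. Let $e$
be the vector of register contents at time $\tau_i$.

We construct sets of indices $I_0=\{i\}\subset I_1\subset\cdots$, and we let
$\K_r$ be the field generated over $\K$ by $e$ and the $a_j$, $j\in I_r$. Suppose
that $|I_r|\le n/2$. Since $i\in I_r$, there is an index $l\notin I_r$ with
$i<l\le i+|I_r|\le n$. We obtain $I_{r+1}$ by adding to $I_r$ the index $l$ and
the indices of the inputs read between $\tau_i$ and $\tau_l$. Thus
$|I_{r+1}|\le(8\rho+2)|I_r|$.

The program expresses $a_l^*$ as a polynomial in $e$ and the $a_j$,
$j\in I_{r+1}$. The identity $a_la_l^*-a_ia_i^*=0$ is then a polynomial relation
over $\K_r$ among the $a_j$, $j\in I_{r+1}\setminus I_r$. Its constant term
$-a_ia_i^*$ is not zero. By induction, the transcendence degree of $\K_r$ is at
most $M+|I_r|-r$. It is also at least $|I_r|$, hence $r\le M$. The construction
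must stop, so that $(8\rho+2)^M>n/2$.
\end{proof}

\section{Time and memory cannot both be preserved}\label{sec:lower}

We now allow divisions, accumulation, and the use of the outputs as workspace.
The notation of this section is independent of the previous ones.

\begin{thm}\label{thm:lower}
Let $\K$ be infinite. There is an absolute constant $C$ such that, for all
integers $\rho\ge1$ and $n\ge C\rho^2$, there is a $1\times n^3$ matrix $A$ of
polynomials in read-only parameters with the following properties.
\begin{enumerate}
\item A graded division-free program of degree $O(\rho)$ computes $Ay$ with
memory $S=O(\rho^2n^3)$, in a time $T$ such that $2^\rho\le T\le n^{C\rho}$.
\item Every program that computes $A^{\sf T}z$ with at most $n^4/2$ registers
takes time greater than $\rho T$.
\end{enumerate}
\end{thm}

Given a constant $\sigma$, we take $n=\Theta(\sigma\rho^2)$ large enough for
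$\sigma S\le n^4/2$. Then $\log T=O(\rho\log\rho)$, and the transposed product
with memory $\sigma S$ takes time $\Omega(T\log T/\log\log T)$. The degree is
$O(\log T)$, so Corollary~\ref{cor:transp} gives time $O(T\log^3T)$ with memory
$O(S)$. The lower bound also applies to the gradient of $Ay$ with respect to $y$.

The entries of $A$ will be sums of terms attached to positions $t$. Each term
multiplies parameters of $t$ by data from the left of $t$ and data from the right
of $t$. We show that, for some $t$, a fast program with little memory never has
both kinds of data at hand when it reads the parameters.

\subsection{The matrix and its program}

Let $d$ be a sufficiently large constant multiple of $\rho$, and assume that
$n>9d^2$. We set
\[
m=n^3,\quad M=n^4,\quad g=M^2,\quad N=M^3,\quad b=M^5,\quad h=8d,\quad H=2hN.
\]
Note that $dm\le M$. We consider $L=b^{2h+1}$ ordered \emph{positions}, which
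form the block of depth $0$. Each block of depth less than $2h$ is divided into
$b$ equal intervals, its \emph{children}. For a position $t$ and a \emph{stage}
$\ell\in\{1,\ldots,h\}$, let
\[
V_\ell(t)\supset Z_\ell(t)\supset B_\ell(t)
\]
be the blocks containing $t$ at depths $2\ell-2$, $2\ell-1$ and $2\ell$. Thus
$V_{\ell+1}(t)=B_\ell(t)$. The letters $V,Z,B$ will always denote blocks in these
roles. Each $Z$ is also divided into $g$ equal intervals called \emph{segments},
which are unions of children.

A position $s$ carries a variable $a_s$ and a constant $\alpha_s$, the
$\alpha_s$'s being distinct. For a child $B$ of $Z$ we define
\[
x_B=\sum_{s}a_s\,(1,\alpha_s,\ldots,\alpha_s^{dm-1})^{\sf T},\qquad
x_B^0=\sum_{s}a_s\,(1,\alpha_s,\ldots,\alpha_s^{m-1})^{\sf T}.
\]
The first sum is over the positions of $Z$ to the left of $B$. The second is over
the positions to the right of $B$ in the same segment. We cut $x_B$ into $d$
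vectors $x_B^1,\ldots,x_B^d$ of length $m$. A \emph{form of $B$} is a linear
combination, with coefficients not all zero, of the entries of $x_B$. Among the
positions of $Z$ to the left of $B$, fewer than $dm$ have coefficient zero in
such a form.

For $0\le i\le d$, let $\xi_t^i$ be the concatenation of the $h$ vectors
$x^i_{B_\ell(t)}$. Put $Q=m(hm)^{d+1}$ and $D=2Q(H+1)^d$, and fix a $Q\times D$
Vandermonde matrix $\Gamma$ with distinct nodes. Position $t$ carries a vector
$p_t$ of $D$ further variables. Let $\Theta_t$ be the $m\times(hm)^{d+1}$ matrix
whose entries are those of $\Gamma p_t$. Our matrix is $A=q^{\sf T}$, where
\begin{equation}\label{eq:q}
q=\sum_t\Theta_t\,(\xi_t^0\otimes\xi_t^1\otimes\cdots\otimes\xi_t^d).
\end{equation}

The product $Ay$ is computed in one scan from left to right. Write
\[
Ay=\sum_{t,\ell}\gamma_{t,\ell}^{\sf T}\,x^0_{B_\ell(t)},
\]
where $\gamma_{t,\ell}$ is a vector of length $m$, multilinear in
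$y,p_t,\xi_t^1,\ldots,\xi_t^d$. For each stage we maintain $x_B$, where $B$ is
the current block, and the sum of the $\gamma_{t,\ell}$'s over the earlier
children of the current segment. The contributions of $B$ itself to these two
vectors are kept apart until $B$ is finished. Each entry of $p_t$ updates the
$\gamma$'s monomial by monomial. Each $a_s$ updates the $x$'s. It is also
multiplied by the scalar products of the maintained sums with
$(1,\ldots,\alpha_s^{m-1})$, and added to the result. Every variable among the
$a_s$'s and $p_t$'s is loaded once, and processed with $O(dQ)$ instructions. The
program is graded of degree $d+2$, and it has $O(hdm)$ registers.

Finally, we make the time proportional to the number of parameters. With $w=dQ$,
replace each entry of each $p_t$ by a sum of $w$ new inputs, and each $a_s$ by a
sum of $wD$ new inputs. Then $LDw\le T\le c_0LDw$ for an absolute constant
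$c_0\ge1$, independent of $d$. We fix $d=\lceil32c_0\rho\rceil$. This proves the
first part of Theorem~\ref{thm:lower}.

\subsection{Windows and phases}

Suppose that a program contradicts the second part. Turning its accumulators
into registers, and using one more register, we may assume that it has at most
$M$ registers and that each instruction reads at most one input. It makes at most
$2\rho T$ reads. We choose a base point at which $z$ and all the divisors are
non-zero. All differentials are taken at this point. In each of the sums just
introduced, we keep the least often read input as the variable, and fix the
others at their base values. We also fix $z$, which merely scales $q$.

The $a_s$'s are now read at most $dL/16$ times in total, and the entries of the
$p_t$'s at most $dLD/16$ times. Call a position $s$ \emph{light} if $a_s$, and at
least half of the entries of $p_s$, are read at most $d$ times each. At least
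$3L/4$ positions are light. We fix $a_s$ at its base value for the other
positions. From now on, reading a position means reading $a_s$ for a light $s$. A
\emph{direction} is a vector indexed by the light positions.

For every block $Y$ of depth less than $2h$, choose at most $N-1$ cuts in the
program that divide the reads of positions of $Y$ into groups of size at most
$d|Y|/N$. The cuts of $Y$ and of all its ancestors divide the program into at
most $H$ \emph{periods} of $Y$. We call the periods of $V$ \emph{windows}, and
those of $Z$ \emph{phases}. Each phase lies in a window.

A direction is \emph{invisible} in a period if it is annihilated by the
differentials of all registers at the start of the period, and is zero at all
positions read during the period. It is then invisible in every subinterval.

When working inside $V$, we restrict all linear forms to the directions supported
in $V$. For a window or phase $\pi$, let $U^0_\pi$ be the span of the
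differentials of the registers at its start. Its dimension is at most $M$. Let
$U_\pi$ be spanned by $U^0_\pi$ and the coordinates read during $\pi$. If a phase
$\varphi$ lies in the window $W$, then
\begin{equation}\label{eq:flow}
U_\varphi\subseteq U_W^0+\langle\text{coordinates read in $W$ up to the end of
$\varphi$}\rangle .
\end{equation}

A phase $\varphi$ of $Z$ \emph{knows} a child $B$ if $U_\varphi$ contains a form
of $B$. If it does not, then by duality $x_B$ maps the directions supported in
$V$ and invisible in $\varphi$ onto $\K^{dm}$.

A phase of $Z_\ell(t)$ is \emph{active} for $B_\ell(t)$ if, for every
$\ell'\le\ell$, the phase of $Z_{\ell'}(t)$ containing it knows $B_{\ell'}(t)$. A
window of $V_\ell(t)$ is \emph{open} if $\ell=1$, or if it lies in a phase that
is active for $B_{\ell-1}(t)=V_\ell(t)$. Thus a phase is active for $B$ exactly
when it knows $B$ and its window is open. Note that being open depends only on
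$V$ and the window.

\subsection{A position whose right-hand data are missed}

\begin{lem}\label{lem:position}
There are a light position $t$, a stage $\ell$, and a linear map $Y_0$ from
$\K^m$ to the directions, with the following properties for $B=B_\ell(t)$. The
map $x_B^0\,Y_0$ is the identity. The image of $Y_0$ is supported to the right of
$B$, and is invisible in every phase active for $B$. At least $dm$ light
positions of $Z_\ell(t)$ lie to the left of $B$.
\end{lem}

\begin{proof}
\emph{Choice of $\ell$ and $V$.} Call a light position $s$ \emph{good} at stage
$\ell$ if:
\begin{itemize}
\item[(G1)] in each window of $V_\ell(s)$, all reads of $s$ lie in one phase of
$Z_\ell(s)$;
\item[(G2)] each read of $s$ in an open window lies in a phase that knows
$B_\ell(s)$.
\end{itemize}
When (G1) fails, the number of periods containing a read of $s$ increases from
one depth to the next. This happens at most $d$ times. A given read violates (G2)
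at most once, since its windows at all later stages are not open. Hence $s$ is
good at all but at most $2d=h/4$ stages. We fix a stage with at least $L/2$ good
positions, and a block $V$ of this stage in which at least half of the positions
are good. At least $b/3$ children $Z$ of $V$ contain at least $|Z|/4$ good
positions.

\smallskip
\emph{Choice of $Z$.} Call $Z$ \emph{exceptional} for a window $W$ if, for some
phase $\varphi\subseteq W$ of $Z$, the space $U_\varphi$ contains a form of a
child of $Z$ that has a non-zero coefficient at a light position not read in $W$
up to the end of $\varphi$.

Take distinct exceptional blocks $Z_1,\ldots,Z_r$, with such phases $\varphi_i$,
forms $f_i$ and positions $s_i$, and order them by the end of $\varphi_i$.
By~(\ref{eq:flow}), $f_i$ agrees at $s_i,\ldots,s_r$ with an element of $U_W^0$.
Now $f_i$ is non-zero at $s_i$, and it is zero at $s_j$ for $j>i$ because
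$s_j\notin Z_i$. These elements of $U_W^0$ are therefore independent, and
$r\le M$.

Since $HM<b/3$, we can fix a child $Z$ with at least $|Z|/4$ good positions that
is exceptional for no window. Below, $W$ denotes the window of the phase
$\varphi$ under discussion. We have:
\begin{itemize}
\item[(P)] if $\varphi$ knows $B$, then all but fewer than $dm$ light positions
of $Z$ to the left of $B$ are read in $W$ by the end of $\varphi$.
\end{itemize}

\smallskip
\emph{Regular positions.} Fix $\varphi$, and let $R$ be the set of good positions
of $Z$ read in $W$ before $\varphi$. By (G1) they are not read during $\varphi$,
so the restriction of $U_\varphi$ to $R$ has dimension at most $M$. Suppose that
$\varphi$ knows children $B_1<\cdots<B_r$, each with at least $dm$ positions in
$R$. For $i\ge2$, a form of $B_i$ is non-zero on $R\cap B_{i-1}$, and is zero on
$B_i,\ldots,B_r$. Hence $r\le M+1$.

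For every $\varphi$ we discard the positions of $R$ lying in children known by
$\varphi$. We also discard the exceptions in (P) for the rightmost child known by
$\varphi$. Since $dm\le M$ and $b\le|B|$, this removes at most
$(M+1)|B|+b\,dm+dm\le4M|B|$ positions for each phase. The total is at most
$4HM|Z|/b\le|Z|/8$. We call the remaining good positions of $Z$ \emph{regular}.
There are at least $|Z|/8$ of them, and whenever $\varphi$ knows $B$:
\begin{itemize}
\item[(R1)] no regular position of $B$ is read in $W$ before $\varphi$;
\item[(R2)] every regular position to the left of $B$ is read in $W$ by the end
of $\varphi$.
\end{itemize}

\smallskip
\emph{Active phases have not read far ahead.} Let $\varphi$ be active for a child
$B$ that contains a regular position $t$. Let $B'$ be a child to the right of
$B$, with more than $d|Z|/N$ regular positions strictly between $B$ and $B'$. We
claim that
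\begin{equation}\label{eq:ahead}
\text{no regular position of $B'$ is read in $W$ by the end of $\varphi$.}
\end{equation}
Otherwise such a position is read in a phase $\varphi'\le\varphi$ of $W$. The
window is open, so $\varphi'$ knows $B'$ by (G2). Let $s$ be a regular position
strictly between $B$ and $B'$. By (R2), $s$ is read in a phase
$\varphi''\le\varphi'$ of $W$, and this phase knows the child of $s$ by (G2). By
(R2) again, $t$ is read in $W$ by the end of $\varphi''$. Then (R1) forces
$\varphi''=\varphi$. Thus $\varphi$ reads more than $d|Z|/N$ positions of $Z$,
which contradicts the choice of the cuts.

\smallskip
\emph{Choice of $t$ and $Y_0$.} Call a segment \emph{rich} if it contains at
least $|Z|/(16g)$ regular positions. There are at least $g/16\ge dM+2$ rich
segments. The first one contains at least $dm$ regular positions, and we let
$s_0$ be one of them. In the $i$th of the next $dM+1$ rich segments, let $t_i$ be
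the first regular position, $B_i$ its child, and $P_i$ the set of the last $m$
regular positions. We have
\[
|Z|/(16g)-m-2|B|>d|Z|/N.
\]
Hence, for $j\ge i$, every child meeting $P_j$ lies to the right of $B_i$, and far
enough for~(\ref{eq:ahead}) to apply.

By (R2), a window containing a phase that knows some $B_i$ reads $s_0$. There are
at most $d$ such windows. The sum $U$ of their spaces $U^0_W$ has dimension at
most $dM$. Therefore, for some $i\le dM+1$, the restrictions of $U$ to
$\bigcup_{j\ge i}P_j$ and to $\bigcup_{j>i}P_j$ have the same dimension. Every
vector on $P_i$ then extends, linearly, to a direction supported in
$\bigcup_{j\ge i}P_j$ and annihilated by $U$.

By~(\ref{eq:flow}) and~(\ref{eq:ahead}), these directions are invisible in every
phase active for $B_i$. The sets $P_j$ with $j>i$ lie in later segments. So
$x^0_{B_i}$ acts on these directions through their restriction to $P_i$, by an
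invertible Vandermonde matrix. Composing with its inverse gives $Y_0$, and we
take $t=t_i$.
\end{proof}

\subsection{Counting derivatives}

Take $t$, $\ell$ and $Y_0$ from Lemma~\ref{lem:position}. At least $D/2$ entries
of $p_t$ are read at most $d$ times, and there are at most $(H+1)^d$ sets of at
most $d$ phases of $Z_\ell(t)$. We can therefore select $Q$ entries of $p_t$ that
are read only during phases $\varphi_1,\ldots,\varphi_d$, not necessarily
distinct.

For $1\le i\le d$ we choose a stage $\ell_i\le\ell$, and a linear map $Y_i$ from
$\K^m$ to the directions supported in $V_{\ell_i}(t)$, such that
\[
x^i_{B_{\ell_i}(t)}Y_i=I,\qquad
x^{j}_{B_{\ell_i}(t)}Y_i=0\quad(1\le j\le d,\ j\ne i).
\]
If $\varphi_i$ is active for $B_\ell(t)$ we take $\ell_i=\ell$, which is possible
by the last assertion of Lemma~\ref{lem:position}. Otherwise we take a stage
whose phase containing $\varphi_i$ does not know $B_{\ell_i}(t)$, and we choose
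the image of $Y_i$ invisible in that phase. In both cases, the image of one of
$Y_0,\ldots,Y_d$ is invisible in $\varphi_i$.

Let $u_0,\ldots,u_d$ be vectors of $m$ indeterminates. We work in the algebra
$\mathcal A$ of polynomials in their entries, modulo all products of two entries
of the same $u_i$. Displace $a$ from the base point by $\sum_iY_iu_i$. Let $J$ be
the resulting $m\times Q$ Jacobian matrix of $q$ with respect to the selected
entries of $p_t$. Expanding its rows on the monomials of $\mathcal A$ gives
vectors of $\K^Q$. We estimate the dimension $\Delta$ of their span in two ways.

\smallskip
\emph{From the definition of $q$.} Put $\ell_0=\ell$ and
$f_i=x^i_{B_{\ell_i}(t)}$ for $0\le i\le d$. The vector $u_0$ occurs only in
$f_0$. For $i\ge1$, the vector $u_i$ can occur only in $f_i$, in $f_0$, and in
the $f_j$'s with $\ell_j>\ell_i$, because $V_{\ell_i}(t)\subseteq B_{\ell_j}(t)$
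when $\ell_j<\ell_i$. This dependence is triangular. Hence the part of
$f_0\otimes\cdots\otimes f_d$ that involves all the $u_i$'s is exactly
$u_0\otimes\cdots\otimes u_d$. The coefficients of
$\xi_t^0\otimes\cdots\otimes\xi_t^d$ thus span a space of dimension at least
$m^{d+1}$. The $m$ entries of $q$ in~(\ref{eq:q}) involve disjoint rows of
$\Theta_t$, and the selected columns of $\Gamma$ form an invertible matrix. It
follows that
\begin{equation}\label{eq:big}
\Delta\ge m^{d+2}=n^6m^d.
\end{equation}

\smallskip
\emph{From the program.} By the chain rule,
$J=\sum_\varphi C_\varphi\,E_\varphi(v_\varphi)$, where $\varphi$ runs over the
distinct phases among the $\varphi_i$'s. Here $C_\varphi$ is an $m\times M$
matrix over $\mathcal A$, and $E_\varphi$ is the $M\times Q$ Jacobian of the map
computed by the phase with respect to the selected inputs. We view $E_\varphi$ as
a power series in the displacement $v_\varphi$ of the initial registers of the
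phase and of the $a_s$'s read in it. Multiplication by $C_\varphi$ does not
enlarge the span of the coefficients of the rows.

Fix $\varphi$, and write $v_\varphi=\sum_Iv_I$, where $I$ runs over the non-empty
subsets of $\{0,\ldots,d\}$ and $v_I$ is multilinear in the $u_i$, $i\in I$. Let
$n_I$ be the dimension of the span of the coefficients of $v_I$. We have
$n_I\le m$ for singletons. We have $n_I\le M$ for larger sets, since only the
registers depend non-linearly on the $u_i$'s. By invisibility, $n_{\{i_0\}}=0$
for some $i_0$.

In $\mathcal A$, and in any characteristic, Taylor's formula reads
\[
E_\varphi(v_\varphi)=\sum_{\{I_1,\ldots,I_r\}}
E_\varphi^{(r)}(0)(v_{I_1},\ldots,v_{I_r}),
\]
where the sum is over the families of pairwise disjoint non-empty sets, including
the empty family. The coefficients of the rows therefore span a space of
dimension at most $M\sum n_{I_1}\cdots n_{I_r}$.

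Let $\psi(j)$ be the analogous sum over the families in a set of size $j$, with
weight $m$ for singletons and $M$ for larger sets. Distinguishing one element
gives $\psi(0)=1$ and
\[
\psi(j+1)=(1+m)\,\psi(j)+M\sum_{l\ge1}\binom jl\psi(j-l).
\]
Put $\kappa=m(1+1/d)$. For $j\le d$ we have
$M\sum_{l\ge1}\binom jl\kappa^{-l}\le2dM/m=2dn$, and $1+m+2dn\le\kappa$. By
induction, $\psi(j)\le\kappa^j$ for $j\le d$. Now we distinguish $i_0$, whose
singleton has weight zero, and find
\[
\sum n_{I_1}\cdots n_{I_r}\le(1+2dn)\,\kappa^d\le9dn\,m^d.
\]
Summing over at most $d$ phases, we obtain $\Delta\le9d^2n^5m^d$. Since
$n>9d^2$, this contradicts~(\ref{eq:big}), and Theorem~\ref{thm:lower} is proved.

\section{Concluding remarks}

The optimality of binomial checkpointing concerns methods that restore the states
of a program. We have seen that it does not extend to the computation of the
gradient itself. For graded programs of polylogarithmic degree over an infinite
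field, keeping the memory within a constant factor costs a polylogarithmic factor
in time, and some such factor is unavoidable.

Our upper bounds bring no improvement for general programs of high degree, and we
do not know whether memory $O(S)$ and time $T^{1+o(1)}$ can be achieved for them.
The degree in Theorem~\ref{thm:lower} grows with the time factor. It therefore
remains possible that bilinear algorithms can be transposed with time $O(T)$ and
memory $O(S)$. That theorem also relies on having many more read-only inputs than
registers. Finally, all our statements concern exact arithmetic, and we have not
studied the effect of rounding on Algorithm {\sc Sweep}.

\section*{Appendix: Interpolation at units over an arbitrary ring}

Over a commutative ring $\R$, Algorithm {\sc Sweep} needs $\eps$ to be a unit, and
Lagrange interpolation is not available. We use two small extensions with coprime
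denominators, an idea found in \citep{CrFe02}. Let $G(\eps)$ be the polynomial in
the proof of Theorem~\ref{thm:graded} for $c=2$. Its degree is at most
$D=\delta k$.

Let $\mu\in\ZZ[X]$ be monic with constant term $\pm1$. The class $\theta$ of $X$
modulo $\mu$ is a unit. Write
$P(Z)=\prod_{i=1}^D(Z-\theta^i)=\sum_{j=0}^DP_jZ^j$. Since $P(\theta^i)=0$ for
$1\le i\le D$, we have
\[
\sum_{j=0}^DP_j\,G(\theta^j)=P(1)\,G(0).
\]
The element $P(1)$ divides its norm $\nu\in\ZZ$ in $\ZZ[X]/(\mu)$, by the
Cayley--Hamilton theorem. Hence $D+1$ suitably weighted sweeps over
$\R[X]/(\mu)$ have sum $\nu\,G(0)$. Only the coordinate on $1$ of each
contribution needs to be accumulated.

For $\mu_1=X^2-X-1$ the norm $\nu_1$ is non-zero, since $\mu_1$ vanishes at no
root of unity. Let $r=\lceil\log_2(D+2)\rceil$. For a prime $p$ dividing $\nu_1$,
the elements of norm one in $\FF_{p^r}$ form a cyclic group of order
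$(p^r-1)/(p-1)>D$. The characteristic polynomial of a generator is monic of degree
$r$, has constant term $(-1)^r$, and has no root of order at most $D$. By Chinese
remaindering, there is a monic $\mu_2\in\ZZ[X]$ of degree $r$, with constant term
$(-1)^r$, that has these reductions for all such $p$. The corresponding norm
$\nu_2$ is coprime to $\nu_1$.

Scaling the weights by B\'ezout coefficients, the two series of sweeps together
accumulate $G(0)=\nabla F$. An element of either extension occupies at most $r$
registers, and an operation on such elements takes time $O(r^2)$.

\begin{prop}
Let $F$ be computed over a commutative ring by a graded division-free program of
degree $\delta$, time $T$ and memory $S$. Let $k=\lceil\log_2(2T/S)\rceil$ and
$r=\lceil\log_2(\delta k+2)\rceil$. Then $\nabla F$ can be accumulated with memory
$O(rS)$ in time $O(\delta k^2r^2T)$, by a division-free program whose additional
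constants are integers. The same holds for the transposed product.
\end{prop}

\end{document}
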